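# Attentional-Biased Variance Reduction: The Optimal Sample Complexity of Non-Convex KL-Regularized DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many samples are needed to find an $\epsilon$-stationary point of $\lambda\log\mathbb E\exp(\ell(w;z)/\lambda)$ for smooth non-convex losses and small $\epsilon$. The result covers both the min-max ($\lambda>0$) and the min-min ($\lambda<0$) forms of KL-regularized distributionally robust optimization (DRO). When the exponential weights lie in $[1,C_0]$, the analysis of attentional-biased SGD gives $O(C_0^8\epsilon^{-4})$ samples. Later methods reach $\epsilon^{-3}$ but keep a superlinear power of $C_0$, which is exponentially large in $1/|\lambda|$. We show that the answer is $\Theta(C_0\epsilon^{-3})$, and we find the optimal dependence on the temperature, smoothness, gradient bound and initial gap as well. We also give matching bounds for unbounded weights with any finite moment of order $p>1$. The lower bounds hold for all randomized algorithms that evaluate each fresh sample at up to two points. For bounded weights, the number of backward propagations can be made polylogarithmic in $C_0$.

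## 1 Introduction

Weighting each example by an exponential of its loss is a simple way to train on imperfect data. A positive exponent emphasizes rare, poorly fitted examples, and a negative one suppresses mislabeled examples. The underlying objective is

$$F(w)=\lambda\log g(w),\qquad g(w)=\mathbb E_z[g(w;z)],\qquad g(w;z)=\exp(\ell(w;z)/\lambda),\tag{1}$$

with temperature $\tau=|\lambda|$. Qi, Xu, Yin, Jin and Yang (2023a) introduced attentional-biased SGD (ABSGD) for this problem. Their Theorem 1 assumes smooth losses, $g(w;z)\le C_0$ and $\|\nabla\ell\|\le C_1$, and obtains $\mathbb E\|\nabla F\|^2\le\epsilon^2$ after $O(\epsilon^{-4})$ samples.

Variance reduction is known to improve the exponent of $1/\epsilon$ to three. This leaves the largest factor in the bound unexplained. For losses in $[0,\ell_{\max}]$ and $\lambda>0$ we have $C_0=e^{\ell_{\max}/\lambda}$, so every superfluous power of $C_0$ is an exponential loss.

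| Result | Samples when $1\le g(w;z)\le C_0$ |
|---|---|
| ABSGD (constant from the appendix of Qi et al., 2023a) | $O(C_0^8\epsilon^{-4})$ |
| COVER, ASCDRO (Qi et al., 2021; 2023b) | $\tilde O(\mathrm{poly}(C_0)\,\epsilon^{-3})$ |
| SPIDER (Fang et al., 2018), applied directly to $g$ | $O(C_0^3\epsilon^{-3})$ |
| **Theorems 1 and 2** | $\Theta(C_0\,\epsilon^{-3})$ |

*Table 1: Dependence on $C_0$ and $\epsilon$, with the other parameters fixed.*

**Our contributions** are as follows.

- We give a method, ABVR, whose cost is linear in the range of the weights, for either sign of $\lambda$. For bounded weights it needs no bound on the gradients.
- We extend the guarantee to weights with only a finite $p$-th moment, for every $p>1$.
- We prove a lower bound that matches in all parameters simultaneously, with no logarithmic gap.
- For bounded weights, we show that the exponential factor need only be paid in forward propagations.

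## 2 Related Work

**Optimization of KL-regularized DRO.** Compositional methods track $g$ and its gradient separately (Wang et al., 2017), and variance reduction then gives the rate $\epsilon^{-3}$ (Zhang and Xiao, 2019). COVER (Qi et al., 2021) and ASCDRO (Qi et al., 2023b) attain it with constant batches, up to logarithms. Their bounds use global constants of $g$ and of the logarithm. With worst-case variance of order $C_0^2$, the variance term in the bound for COVER alone gives $C_0^3\epsilon^{-3}$. The smooth dual analyses of Jin et al. (2021) and Zhang et al. (2025) allow unbounded losses. They require the conjugate of the divergence to have a Lipschitz derivative, which fails for KL.

**Exponential constants.** For convex losses, Wei et al. (2026) study the role of the second-moment ratio of the weights, and Gladin et al. (2025) replace the exponential by a softplus. Our truncation for $p<2$ is in the spirit of the latter.

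**Variance reduction.** We use the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), the normalized step of SPIDER, and a validation phase as in Ghadimi and Lan (2013). For ordinary objectives with heavy-tailed gradient noise, the exponent $(2p-1)/(p-1)$ appears in Liu et al. (2023) and Fradin et al. (2025). In our setting the heavy tails come from the weights alone.

**Lower bounds.** Chains of hidden stages that are revealed by rare samples come from Carmon et al. (2020) and Arjevani et al. (2023). The closest construction is that of Peng et al. (2026). They hide sign vectors in individually smooth finite sums and add up the costs of the stages, and our argument has the same outline. Problem (1) adds two requirements. The mean weight must be bounded on the whole space, which excludes the usual confining quadratic. At low temperature, the gradient noise must also be large without inflating the weights. We meet these requirements with a periodic construction in which all stages share one noisy block of variables.

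## 3 Attentional-Biased Variance Reduction (ABVR)

As in the analysis of ABSGD, we omit the additive regularizer and work online. In each round, an algorithm chooses at most two points. It then receives $\ell(\cdot;z)$ and $\nabla\ell(\cdot;z)$ at those points for a fresh sample $z$. We write $\|\cdot\|_p$ for the $L^p$ norm over $z$. For $p=\infty$ this is the supremum over all $z$.

### 3.1 Algorithm

Let $h(w;z)=g(w;z)/C_0$ and $h(w)=\mathbb E h(w;z)$. Under the assumption below, the relevant values of $h(w)$ lie in $[1/K,1]$. We round $K$ up to a power of two and use the *levels* $s=2^k/K$, for $k=0,\dots,\log_2K$.

Each level has a batch size $m$, a length $T$, a step size $\eta$ and a truncation threshold $A\in(0,\infty]$. Define

$$\hat u(w;z)=\frac{h(w;z)}{1+h(w;z)/A},\qquad \hat v(w;z)=\lambda\nabla\hat u(w;z)=\frac{h(w;z)\nabla\ell(w;z)}{(1+h(w;z)/A)^2}.$$

**Algorithm 1 (ABVR).** Every average is over $m$ fresh samples.

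1. Set $x_0=w_0$. Set $k=\log_2K$ if $\lambda>0$, and $k=0$ if $\lambda<0$.
2. *(Stage at level $s=2^k/K$.)* Let $u_0$ be an average of $\hat u(x_0;z)$. For $t=0,\dots,T-1$:
   - If $\lambda>0$ and $u_t\le s/2$, or if $\lambda<0$ and $u_t\ge2s$, then *exit*. That is, restart Step 2 from $x_t$ at level $s/2$ or $2s$, respectively. If that level does not exist, go to Step 1.
   - If $m$ divides $t$, reset $v_t$ to an average of $\hat v(x_t;z)$.
   - Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$.
   - Draw $z$. Set $u_{t+1}=u_t+\hat u(x_{t+1};z)-\hat u(x_t;z)$ and $v_{t+1}=v_t+\hat v(x_{t+1};z)-\hat v(x_t;z)$.
3. Choose $\hat w$ uniformly from $x_0,\dots,x_{T-1}$. Three times independently, form averages $(\bar u,\bar v)$ of $(\hat u,\hat v)$ at $\hat w$, and test whether $\bar u\ge s/4$ and $\|\bar v\|\le2\epsilon\bar u$. Return $\hat w$ if all three tests pass. Otherwise go to Step 1.

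For bounded weights, the relative variance at level $s$ is $O(1/s)$, and crossing a level lowers $F$ by only $O(\tau)$. The costs of the levels therefore form a geometric series dominated by $s=1/K$.

### 3.2 Convergence Analysis

**Assumption 1.** Fix $p\in(1,\infty]$.

- (a) Each $\ell(\cdot;z)$ is $L$-smooth and $\|\nabla\ell(w;z)\|\le C_1$. If $p=\infty$, we allow $C_1=\infty$.
- (b) $\|g(w;\cdot)\|_p\le C_0$ for all $w$.
- (c) $F(w_0)-\inf F\le\Delta$, and $g(w)\ge C_0/K$ whenever $F(w)\le F(w_0)$.

The proof for ABSGD uses $1\le g(w;z)\le C_0$ and $\|\nabla\ell\|\le C_1$ at all points, to establish smoothness. That setting is a special case of $p=\infty$ and $K=C_0$. Put

$$G=\min\{C_1,\sqrt{L\tau}\},\qquad \bar\Delta=\min\{\Delta,\tau\},\qquad p'=\frac p{p-1},\qquad q=\max\{2,p'\}.$$

Let $D=C_1/G$ if $p<\infty$. If $p=\infty$, let $D=1$ and $p'=1$. Define

$$N(\epsilon)=K^{p'}D^2\Big(\frac G\epsilon\Big)^{q}\Big(1+\frac{L\bar\Delta}{G\epsilon}\Big).$$

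At level $s=2^k/K$, with a sufficiently small absolute constant $c>0$, we use

$$\delta=\frac1{40(k+1)^2},\quad \zeta=\frac{c\delta^2\epsilon}G,\quad m=\Big\lceil\frac{D^2}{s^{p'}\zeta^{q}}\Big\rceil,\quad R=\frac{100\bar\Delta}\epsilon,\quad T=m\Big\lceil\frac{RL}G\Big\rceil,\quad \eta=\frac RT.\tag{2}$$

We set $A=\infty$ if $p\ge2$, and $A=(\zeta s)^{-1/(p-1)}$ otherwise.

**Theorem 1.** *Let Assumption 1 hold, let $\lambda\ne0$, and let $0<\epsilon\le G$. ABVR returns $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le C\epsilon^2$, where $C$ is an absolute constant. Its expected number of samples is at most $N(\epsilon)$ times a constant depending only on $p$.*

Rescaling $\epsilon$ removes the factor $C$. The next theorem shows that the bound is optimal.

**Theorem 2.** *For each $p\in(1,\infty]$ there is $c_p>0$ with the following property. Fix $\lambda\neq0$ and any parameters in Assumption 1 with $K\ge2$. Put $B=L\bar\Delta/G^2$, and let*

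$$0<\epsilon\le c_p\,G\min\{B/D^2,\ 1/B\}.$$

*Suppose a randomized algorithm achieves $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ on every instance of Assumption 1, in every dimension. Then on some instance its expected number of samples is at least $c_pN(\epsilon)$. If $p=\infty$ and $K\ge600$, the hard instances also satisfy $C_0/K\le g(w;z)\le C_0$ for all $w$ and $z$.*

For small $\epsilon$, the two theorems give the following rates.

| Weights | Optimal number of samples |
|---|---|
| bounded ($p=\infty$) | $K\,L\min\{\Delta,\tau\}\min\{C_1,\sqrt{L\tau}\}\,\epsilon^{-3}$ |
| $2\le p<\infty$ | $K^{p'}L\bar\Delta\,C_1^2\,G^{-1}\,\epsilon^{-3}$ |
| $1<p<2$ | $K^{p'}L\bar\Delta\,C_1^2\,G^{p'-3}\,\epsilon^{-p'-1}$ |

**Remark.** For bounded weights, the usual curvature term $C_1^2/\tau$ does not appear. A low temperature is costly only through $K$.

The min-min case deserves a separate comment. If $\lambda<0$, then any nonnegative $L$-smooth losses satisfy Assumption 1 with $p=\infty$, $C_0=1$ and $K=e^{F(w_0)/\tau}$. For $\epsilon\le\sqrt{L\tau}$, ABVR therefore needs $O(e^{F(w_0)/\tau}(L\tau)^{3/2}\epsilon^{-3})$ samples, even if losses and gradients are unbounded. The inequality $g(w;z)\ge1$ used in the proof for ABSGD fails for positive losses in this case. Theorem 2 shows that a substitute is necessary, since no bound in terms of $C_0,C_1,L,\Delta,\tau,\epsilon$ alone can hold.

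### 3.3 Saving Backward Propagations

A forward propagation already reveals the weight of a sample, so most backward propagations can be skipped. Skipping by loss value has been used in practice (Jiang et al., 2019). Here it comes with a guarantee.

Let $p=\infty$ and $\Lambda=2+\log K$. Suppose ABVR needs $\hat v(x;z)$ or $\hat v(x';z)-\hat v(x;z)$. With probability $\pi=\min\{1,\Lambda^2(h(x;z)+s)\}$, compute this term and divide it by $\pi$. Otherwise use zero. Return to Step 1 if more than $C'\Lambda^{11}N(\epsilon)/K$ gradients have been computed since the last visit to Step 1, where $C'$ is a large absolute constant.

**Theorem 3.** *This variant satisfies the conclusions of Theorem 1. Its expected number of gradient evaluations is*

$$O\Big(\Lambda^{11}\Big(\frac{L\bar\Delta G}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\Big).$$

## 4 Conclusion

We have determined the online sample complexity of problem (1) at small $\epsilon$, for both signs of $\lambda$ and every moment order $p>1$. Unlike ABSGD, our method evaluates samples at two points and occasionally uses large batches. We have not tuned its constants or tested it empirically. The lower bound does not cover methods that store samples and revisit them adaptively.

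# Appendix

## A Theoretical Analysis of Theorems 1 and 3

**Notations.** The symbol $\lesssim$ hides absolute constants independent of $c$. Inside expectations and $L^p$ norms, $h$ means $h(w;z)$. Let $v(w)=\lambda\nabla h(w)=\mathbb E[h\nabla\ell]$, so that $\nabla F(w)=v(w)/h(w)$.

Given a unit vector $e$, put $X=|\langle\nabla\ell(w;z),e\rangle|$ if $p<\infty$, and $X=\|\nabla\ell(w;z)\|$ if $p=\infty$. At level $s$, put $M(w)=\max\{s,h(w)\}$. By (2), $\eta\le G/(Lm)$ and $m\zeta^2\ge1/s$.

The first proposition is a weighted form of the familiar fact that a smooth function bounded on one side has a small gradient near that bound.

**Proposition 1.** *For all $w$ and $e$, $\|h\,e^{X/G}\|_p\le4$.*

*Proof.* If $G=C_1$, then $X\le G$ and the claim follows from $\|h\|_p\le1$. Otherwise $G=\sqrt{L\tau}$. With $r=\sqrt{\tau/L}$, smoothness gives

$$\frac{\ell(w\pm re;z)}\lambda\ge\frac{\ell(w;z)}\lambda\pm\frac{r\langle\nabla\ell(w;z),e\rangle}\lambda-\frac12.$$

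Hence

$$h(w;z)e^{|\langle\nabla\ell,e\rangle|/G}\le\exp(1/2)\big(h(w+re;z)+h(w-re;z)\big).$$

For $p<\infty$, take $L^p$ norms. For $p=\infty$, choose $e$ parallel to $\nabla\ell(w;z)$, separately for each $z$. ∎

This bound justifies differentiation under the expectation when $p=\infty$. For $p<\infty$, the condition $C_1<\infty$ does so.

**Lemma 1.** *Let $\|w'-w\|\le\eta$ and $M=M(w)$. Then:*

1. $|\mathbb E\hat u(w;z)-h(w)|\le\zeta s$ *and* $\|\mathbb E\hat v(w;z)-v(w)\|\le8\zeta Gs$.
2. $|h(w')-h(w)|\le4\zeta s$.
3. $\mathbb E\hat u(w;z)^2\lesssim m\zeta^2M^2$ *and* $\mathbb E\|\hat v(w;z)\|^2\lesssim m\zeta^2G^2M^2$.
4. $\mathbb E|\hat u(w';z)-\hat u(w;z)|^2\lesssim m\zeta^2M^2(G\eta/\tau)^2$ *and* $\mathbb E\|\hat v(w';z)-\hat v(w;z)\|^2\lesssim\zeta^2G^2M^2/m$.

*Proof.* There is no bias when $p\ge2$. For $p<2$, Hölder's inequality and Proposition 1 give $\mathbb E[h^pe^{X/G}]\le4$. Moreover,

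$$0\le h-\hat u\le A^{1-p}h^p=\zeta s\,h^p,\qquad 0\le h-\frac h{(1+h/A)^2}\le2(h-\hat u).$$

Taking expectations, and testing the gradient bias against every unit $e$, proves part 1.

Proposition 1 also gives $\|\nabla h(w)\|\le4G/\tau$. Thus $|h(w')-h(w)|\le4G^2/(L\tau m)\le4/m$, which proves part 2. In particular $M(\cdot)\le2M$ on the segment $[w,w']$.

Next we claim that

$$D^2\,\mathbb E[\hat u^2e^{X/G}]\le4m\zeta^2M^2.\tag{3}$$

For $p\ge2$, Hölder's inequality and interpolation between $L^1$ and $L^p$ give

$$\mathbb E[h^2e^{X/G}]\le4\|h\|_{p'}\le4h(w)^{2-p'}\le4M^2s^{-p'}.$$

For $p<2$, the inequality $\hat u^2\le A^{2-p}h^p$ gives $\mathbb E[\hat u^2e^{X/G}]\le4(\zeta s)^{2-p'}$. In both cases (3) follows from the choice of $m$.

For every $p$ we have $\|\nabla\ell\|\le DG(1+X/G)$. Using $G^2\le L\tau$, direct differentiation gives

$$\|\hat v\|\le DG\hat u(1+X/G),\qquad|\partial_e\hat u|\le\hat uX/\tau,$$

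$$\|\partial_e\hat v\|\le\hat u\,(L+\|\nabla\ell\|X/\tau)\le DL\hat u(1+X/G)^2.\tag{4}$$

The last bound holds almost everywhere on each line in direction $e$, since $\hat v$ is locally Lipschitz. Now use $(1+x)^4\lesssim e^x$ and (3). This proves part 3. Integrating along $[w,w']$ with Jensen's inequality, and using $L\eta\le G/m$, proves part 4. ∎

Call $x$ *admissible* for level $s$ if $h(x)\le1.2s$ when $\lambda>0$, or $h(x)\ge0.8s$ when $\lambda<0$.

**Lemma 2.** *Start a stage at an admissible point $x_0$. With probability at least $1-\delta$, one of the following holds.*

*(a) The stage exits at a point $x$ that is admissible for the next level, and $F(x)\le F(x_0)+\delta\bar\Delta$.*

*(b) The stage completes, every $h(x_t)$ lies in $I=[s/3,3s]$, and*

$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\frac{9\min\{\tau,F(x_0)-\inf F\}+\bar\Delta}R.$$

*Proof.* First suppose $h(x_0)\notin I$. Then either $\lambda>0$ and $h(x_0)<s/3$, or $\lambda<0$ and $h(x_0)>3s$. By Lemma 1 and Chebyshev's inequality, $|u_0-h(x_0)|\le M(x_0)/10$ with probability at least $1-\delta$. The stage then exits at once, and (a) holds.

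Now suppose $h(x_0)\in I$. Let $n$ be the first $t$ at which the stage exits, or $h(x_t)\notin I$, or $t=T$. This is a stopping time, and $M(x_t)\le3s$ for $t<n$.

*Value error.* The sequence $u_t-\mathbb E_z\hat u(x_t;z)$, stopped at $n$, is a martingale. By Lemma 1 its second moment is

$$\lesssim\zeta^2s^2\big(1+Tm(G\eta/\tau)^2\big)\le\zeta^2s^2\big(1+(GR/\tau)^2\big)\lesssim c^2\delta^4s^2.$$

Here we used $m\le T$, $R\le100\tau/\epsilon$ and $\epsilon\le G$. By Doob's inequality and the bias bound, with probability at least $1-\delta/2$,

$$|u_t-h(x_t)|\le s/10\quad\text{for all }t\le n.\tag{5}$$

*Gradient error.* The error $v_t-\mathbb E_z\hat v(x_t;z)$ is the error at the last reset plus fewer than $m$ martingale increments. Stopping these terms at $n$ and applying Lemma 1 gives

$$\mathbb E\big[\|v_t-v(x_t)\|^2\mathbf 1_{t<n}\big]\lesssim\zeta^2G^2s^2.$$

Parts 1 and 4 of Lemma 1 also give $\|v(x)-v(x_t)\|\lesssim\zeta Gs$ for $t<n$ and $x\in[x_t,x_{t+1}]$.

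The normalized step satisfies

$$\langle v(x_t),x_{t+1}-x_t\rangle\le-\eta\|v(x_t)\|+2\eta\|v_t-v(x_t)\|.$$

Integrate $v=\lambda\nabla h$ along the steps, and let $\mathcal E\ge0$ be the sum of all error terms before time $n$. Then

$$\lambda\big(h(x_t)-h(x_0)\big)+\eta\sum_{i<t}\|v(x_i)\|\le\mathcal E\quad\text{for all }t\le n,\tag{6}$$

and $\mathbb E\mathcal E\lesssim R\zeta Gs=100c\delta^2\bar\Delta s$. By Markov's inequality, $\mathcal E\le\delta\bar\Delta s/3$ with probability at least $1-\delta/2$. Assume this and (5).

*The iterates stay in range.* We show that $h(x_n)\in I$, which is clear if $n=0$. Otherwise, the stage did not exit at time $n-1$.

- Let $\lambda>0$. By (6), $h(x_n)\le1.2s+s/3$. By (5), $h(x_{n-1})\ge0.4s$, so $h(x_n)\ge0.4s-4\zeta s\ge s/3$.
- Let $\lambda<0$. By (6), $h(x_n)\ge0.8s-s/3$. By (5), $h(x_{n-1})\le2.1s$, so $h(x_n)\le3s$.

Hence the stage ends at time $n$. By the mean value theorem, for some $\tilde h\in I$,

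$$\lambda\big(h(x_n)-h(x_0)\big)=\tilde h\,\big(F(x_n)-F(x_0)\big).\tag{7}$$

If the stage exits, (5) gives $h(x_n)\le0.6s$ for $\lambda>0$, and $h(x_n)\ge1.9s$ for $\lambda<0$. So $x_n$ is admissible for the next level, and (6) and (7) give the rest of (a).

If the stage completes, then $\lambda(h(x_0)-h(x_T))\le3s\min\{\tau,F(x_0)-\inf F\}$. Insert this in (6) and use $\|\nabla F(x_t)\|\le3\|v(x_t)\|/s$ to obtain (b). ∎

### A.1 Proof of Theorem 1

Each visit to Step 1 starts a *trial*. The trials are independent and identically distributed.

*A trial succeeds with constant probability.* The point $w_0$ is admissible for the first level. Each level is visited at most once in a trial, and the values of $\delta$ sum to less than $1/20$. So with probability at least $19/20$, the conclusion of Lemma 2 holds at every visited level.

On this event the trial cannot exit from the last level. For $\lambda>0$ that would give $h\le0.6/K$, whereas $h\ge1/K$ everywhere. For $\lambda<0$ it would give $h>1$. Thus some stage completes. It starts at a point with $F(x_0)-\inf F\le2\Delta$, so its average gradient norm is at most $19\bar\Delta/R<\epsilon/5$. Therefore, with probability at least $3/4$,

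$$\|\nabla F(\hat w)\|\le\epsilon\quad\text{and}\quad h(\hat w)\in[s/3,3s].$$

At such a point, Lemma 1 shows that a test has $|\bar u-h(\hat w)|\le h(\hat w)/5$ and $\|\bar v-v(\hat w)\|\le\epsilon h(\hat w)/2$ with probability at least $0.9$. In that case it passes. A trial thus returns with probability at least $\frac34(0.9)^3>0.54$.

*The returned point has a small gradient.* Fix any point $w$ and any level, and let $P$ be the probability that one test passes. Passing implies $\|v(w)\|\le\|\bar v-v(w)\|+2\epsilon\bar u$. Lemma 1 then gives

$$P\|v(w)\|^2\lesssim\epsilon^2M(w)^2.$$

Markov's inequality for $\bar u$ gives $P\le\min\{1,4h(w)/s\}\le4h(w)/M(w)$. Together these yield $P^3\|\nabla F(w)\|^2\lesssim\epsilon^2$. Average over the proposed point and level, and divide by the probability that a trial returns. This gives $\mathbb E\|\nabla F(\hat w)\|^2\lesssim\epsilon^2$.

*Cost.* A level, including any tests, uses at most $6T$ samples. By (2), a trial uses

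$$\lesssim N(\epsilon)\sum_{k\ge0}2^{-kp'}\big(1600(k+1)^4/c\big)^q$$

samples. The series converges and depends only on $p$. The expected number of trials is at most two. ∎

### A.2 Proof of Theorem 3

Here $\hat u=h$ and $D=1$. Subsampling preserves means and inserts a factor $1/\pi$ inside second moments. We first check that Lemma 1 survives this change.

Let $\pi$ be computed at $x$, let $\|x'-x\|\le\eta$, and write $h'=h(x';z)$ and $X'=\|\nabla\ell(x';z)\|$. Proposition 1 gives $h'\le h(x;z)+4/m\le h(x;z)+s$. Hence $1/\pi\le1+1/(\Lambda^2h')$.

A step of length $X'/L$ along $\operatorname{sign}(\lambda)\nabla\ell$ shows that $h'e^{X'^2/(2L\tau)}\le1$. So $(1+X'/G)^4\lesssim(2+\log(1/h'))^2$. The function $t(2+\log(1/t))^2$ is increasing on $(0,1]$, and $s\ge1/K$. Therefore

$$\frac{h'^2(1+X'/G)^4}\pi\lesssim h'+\frac{h'(2+\log(1/h'))^2}{\Lambda^2}\lesssim h'+s.$$

The expectation of the right side is $\lesssim M(x)\le m\zeta^2M(x)^2$. Using this in place of (3), together with (4), proves parts 3 and 4 of Lemma 1 for the subsampled terms. The proof of Theorem 1 therefore applies to the variant without the cap.

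On the successful event of that proof, gradient terms are requested only from points $x$ with $h(x)\le3s$. Each such request is carried out with probability at most $4\Lambda^2s$. The expected number of these evaluations in a trial is

$$\lesssim\Lambda^2\sum_{\text{levels}}sT\lesssim\Lambda^2\sum_{k\le\log_2K}(k+1)^8\frac{N(\epsilon)}K\lesssim\frac{\Lambda^{11}N(\epsilon)}K.$$

For large $C'$, Markov's inequality shows that the cap removes probability at most $0.04$ from the successful event. A trial still returns with probability at least $1/2$. The cap can only prevent a point from being returned, so the bound on $\mathbb E\|\nabla F(\hat w)\|^2$ also remains valid. ∎

## B Theoretical Analysis of Theorem 2

The hard instance has $J$ stages. Stage $j$ hides a sign vector $\theta_j$, and only rare samples carry information about it, one bit each. Locating $\theta_j$ in a shared block $y$ exposes a key $\kappa_j$ in a private block $x_j$. That key opens the next stage.

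### B.1 The Construction

**Notations.** Apart from the problem parameters, symbols in this section are local. We write $C$ for absolute constants and $\odot$ for the entrywise product. A function is *regular* if its value, gradient and Hessian are bounded in norm by an absolute constant.

Fix a smooth nondecreasing function $\psi_0$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$, and put $\psi=\sin^2\psi_0$. Absolute constants $a\le1$, $\beta_0\le1/40$, $b$ and $Q$ will be chosen in Lemma 4. Let $0<\beta\le\beta_0$, and take an odd integer $n$ with $D/(2\beta)\le\sqrt n\le D/\beta$. Then $n\ge400$.

The variable is $w=(y,x_1,\dots,x_J)$, with $y\in\mathbb R^n$ and $x_j\in\mathbb R^{n'}$. The dimension $n'$ will be chosen last. The secrets $\theta_j\in\{\pm1\}^n$ and $\kappa_j\in[0,2\pi)^{n'}$ are independent and uniform.

On the private blocks, define

$$t_j=\frac Q{n'}\sum_i\cos(\sqrt{n'}x_{ji}+\kappa_{ji}),\qquad e_j=\frac1{n'}\sum_i\cos(2\sqrt{n'}x_{ji}+2\kappa_{ji}),$$

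$$P_j=t_j^2+16e_j^2,\qquad\chi_j=\psi(P_j-2),\qquad\omega_j=(1-\chi_j)\prod_{i<j}\chi_i.$$

The functions $t_j$, $e_j$ and $P_j$ are regular. Also $\omega_j\ge0$, $\sum_j\omega_j\le1$, and

$$\|\nabla t_j\|^2=Q^2(1-e_j)/2,\qquad\|\nabla e_j\|\le2.\tag{8}$$

On the shared block, put $\phi=\sqrt n\,y/D$ and define, with sine and cosine taken entrywise,

$$\rho=\frac D{\sqrt n}\sin\phi,\qquad V=\frac{D^2}n\sum_i(1-\cos\phi_i),$$

$$u_j=\rho+\frac{\theta_j\odot\cos\phi}{\sqrt n},\qquad\Gamma_j=\psi(2-4\|u_j\|^2).$$

Then $\nabla V=\rho$, $\|\rho\|\le D$, $\|\nabla^2V\|\le1$ and $0\le V\le2D^2$.

For $\xi$ uniform on $\{\pm1\}^n$, define

$$\sigma_j(\xi)=\operatorname{sign}\langle\theta_j,\xi\rangle,\qquad W(y;\xi)=e^{-\beta^2\|\rho\|^2}\prod_i(1+\beta\xi_i\rho_i),\qquad S_j(y)=\frac{\mathbb E_\xi[W\sigma_j]}{\gamma\beta}.$$

Here $\gamma=\mathbb E|\sum_i\xi_i|/\sqrt n$, which lies in $[1/2,1]$ by Khintchine's inequality. We have $W>0$ because $|\beta\rho_i|\le2\beta^2$. Finally, put

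$$H_0=V+b\sum_j\psi(P_j-1)\tanh t_j,\qquad H=H_0+\sum_j\omega_j\,(S_j+a\Gamma_j\tanh t_j).$$

**Proposition 2.** *The functions $\Gamma_j$ and $e^{\beta^2\|\rho\|^2}\Gamma_j$ are regular, with constants independent of $a,b,Q$. If $f_1,\dots,f_J$ are uniformly regular, then $\sum_j\omega_jf_j$ is regular, with constants independent of $J$.*

*Proof.* The entry $u_{ji}$ depends only on $y_i$. It satisfies $|u_{ji}'|\le\sqrt2$, $u_{ji}''=-(n/D^2)u_{ji}$ and $u_{ji}^2\le2D^2/n$. So $\|u_j\|^2$ has gradient norm at most $2\sqrt2\|u_j\|$ and Hessian norm at most $8$. Similarly, $\|\rho\|^2$ has gradient norm at most $2\|\rho\|$ and Hessian norm at most $2$. On the support of $\Gamma_j$ we have $\|u_j\|\le1$ and $\|\rho\|\le2$. This proves the first claim.

For the second, let $\vartheta_i=\psi_0(P_i-2)$ and consider the unit vector $\Psi(\vartheta)=\bigotimes_{i\le J}(\cos\vartheta_i,\sin\vartheta_i)$. For constants $f_j\in[-1,1]$, we can write $\sum_j\omega_jf_j=\langle\Psi,\mathsf D\Psi\rangle$ with a fixed diagonal matrix $\mathsf D$ of norm at most one.

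The vectors $\Psi$, $\partial_i\Psi$ and $\partial_i\partial_k\Psi$ ($i<k$) are orthonormal, and $\partial_i^2\Psi=-\Psi$. Hence the first and second derivatives of $\Psi$ in a unit direction have norms at most $1$ and $\sqrt3$. The $\vartheta_i$ are regular functions of disjoint blocks, so $\sum_j\omega_jf_j$ is regular by the chain rule.

Choosing the signs of the constants $f_j$ shows that $\sum_j|\partial_v\omega_j|\le C$ and $\sum_j|\partial_v^2\omega_j|\le C$ for every unit vector $v$. The product rule now handles nonconstant $f_j$. ∎

**Lemma 3.** *With $C$ independent of $a,b,Q,\beta$,*

$$\|\nabla S_j\|\le C,\qquad|S_j|\le C\|\rho\|,\qquad\|\rho+\nabla S_j-u_j\|\le C\beta\|\rho\|.$$

*Proof.* Let $\mathcal M(v)=\mathbb E[\sigma_j\prod_i(1+\xi_iv_i)]=\sum_I\hat\sigma(I)\prod_{i\in I}v_i$ be the multilinear extension of $\sigma_j$. By Parseval's identity, $\sum_I\hat\sigma(I)^2=1$. By symmetry, $\mathcal M(0)=0$ and $\nabla\mathcal M(0)=\gamma\theta_j/\sqrt n$.

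By Cauchy–Schwarz, the homogeneous part of degree $k+1$ satisfies

$$\|\nabla\mathcal M_{k+1}(v)\|^2\le\sum_i\sum_{I\ni i,\ |I|=k+1}\hat\sigma(I)^2\,\frac{\|v\|^{2k}}{k!}\le(k+1)\frac{\|v\|^{2k}}{k!}.$$

Since $\sum_{k\ge0}(k+1)(2/3)^k=9$, another application of Cauchy–Schwarz gives $\|\nabla\mathcal M(v)\|\le3e^{3\|v\|^2/4}$. Thus $Z(v)=e^{-\|v\|^2}\mathcal M(v)$ satisfies

$$\|\nabla Z(v)\|\le(3+6\|v\|^2)e^{-\|v\|^2/4}\le C,\qquad|Z(v)|\le C\|v\|.$$

Also $\|\nabla Z(v)-\nabla Z(0)\|\le C\|v\|$. For $\|v\|\le1$ this follows by summing the terms with $k\ge1$, and for $\|v\|>1$ it follows from the bound on $\nabla Z$.

The lemma follows because $S_j=Z(\beta\rho)/(\gamma\beta)$ and $\nabla S_j=\cos\phi\odot\nabla Z(\beta\rho)/\gamma$. ∎

**Lemma 4.** *The constants $a,\beta_0,b,Q$ can be chosen so that $\|\nabla H(w)\|\le1/8$ implies $P_j\ge3$ for every $j$.*

*Proof.* Choose $a$ so that $a\|\nabla\Gamma_j\|\le1/8$ everywhere. Suppose $\|\nabla H(w)\|\le1/8$. We have

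$$\nabla_yH=\rho+\sum_j\omega_j(\nabla S_j+a\tanh t_j\,\nabla\Gamma_j).\tag{9}$$

Lemma 3 then gives $\|\rho\|\le C$. Hence the quantities $f_j=S_j+a\Gamma_j\tanh t_j$ satisfy $|f_j|\le C_*$, where $C_*$ is independent of $b,Q,\beta$. Choose $\beta_0$ so that Lemma 3 also gives $\|\rho+\nabla S_j-u_j\|\le1/8$ at $w$.

Fix $j$ with $P_j<3$. Then $|t_j|<\sqrt3$, $\operatorname{sech}^2t_j\ge1/10$ and $|e_j|<1/2$. By (8), $\|\nabla t_j\|\ge Q/2$.

The function $H$ depends on $x_j$ only through $(t_j,e_j)$. With the $f_i$ held fixed, $\sum_i\omega_if_i$ is affine in $\chi_j\in[0,1]$, with slope at most $2C_*$ in absolute value. Dropping the nonnegative term $2b\psi'(P_j-1)t_j\tanh t_j$, we obtain

$$\partial_{t_j}H\ge\frac{b\psi(P_j-1)+a\omega_j\Gamma_j}{10}-4\sqrt3\,C_*\psi'(P_j-2),\qquad|\partial_{e_j}H|\le16(b+2C_*)\|\psi'\|_\infty.$$

For $b$ large enough, $\partial_{t_j}H\ge a/10$ in each of the following two cases:

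- (i) $2<P_j<3$;
- (ii) $P_j\le2$ and $\omega_j\Gamma_j=1$.

In either case,

$$\|\nabla_{x_j}H\|\ge aQ/20-32(b+2C_*)\|\psi'\|_\infty.$$

Choose $Q$ so that the right side exceeds one. Then neither case occurs at $w$.

Since (i) is excluded, each $P_j$ is either at most $2$ or at least $3$. Suppose that $j$ is the first index with $P_j\le2$. Then $\omega_j=1$ and all other $\omega_i$ vanish. Since (ii) is excluded, $\Gamma_j<1$, so $\|u_j\|>1/2$. Now (9) gives $\|\nabla_yH\|>1/2-1/8-1/8$, a contradiction. ∎

### B.2 The Losses

Let $\nu=G^2/(L\tau)\le1$. Note that $D=1$ whenever $\nu<1$, and that $\nu B=\bar\Delta/\tau\le1$. Take $0<\mu\le1/400$ and put $\varepsilon=\mu\beta$. For a small absolute constant $c_1$, assume

$$D^2\le J\le\min\{c_1B/\varepsilon,\ \varepsilon^{-2}\},\qquad\text{and}\qquad(p-2)\beta^2D^2\le2\ \text{ if }p<\infty.\tag{10}$$

A sample is *rare* with probability $\alpha=(50\mu/K)^{p'}\le1/16$, and *common* otherwise. A rare sample carries a uniform $\xi\in\{\pm1\}^n$. Put

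$$Y=W\cdot\Big(1+\frac14\sum_j\omega_j\big[\sigma_j+a\gamma\beta e^{\beta^2\|\rho\|^2}\Gamma_j\tanh t_j\big]\Big),\qquad Y_0=1+\mu\nu\Big(\frac{\gamma\beta}4H_0-e^{-\beta^2\|\rho\|^2}\Big),$$

$$\hat h(w;z)=\begin{cases}(\mu/\alpha)(1-\nu+\nu Y)&\text{if $z$ is rare},\\ Y_0/(1-\alpha)&\text{if $z$ is common}.\end{cases}\tag{11}$$

Since $\mathbb EW=e^{-\beta^2\|\rho\|^2}$, we have the exact identity

$$\mathbb E_z\hat h=1+\mu(1-\nu)+\tfrac14\gamma\nu\varepsilon H.\tag{12}$$

Let $r=C_2G/L$ for a large absolute constant $C_2$. The instance is

$$g(w;z)=\frac{5C_0}{4K}\,\hat h(w/r;z),\qquad\ell=\lambda\log g,\qquad w_0=0.$$

**Lemma 5.** *Under (10), this instance satisfies Assumption 1. If $P_J(w/r)<3$, then $\|\nabla F(w)\|\ge G\varepsilon/(96C_2)$. If $p=\infty$ and $K\ge600$, then $g(w;z)\ge C_0/K$ for all $w$ and $z$.*

*Proof. Range.* We have $|H|,|H_0|\le C(D^2+J)\le CJ$. For small $c_1$, (10) therefore gives

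$$\tfrac14\gamma\nu\varepsilon\max\{|H|,|H_0|\}\le\frac{\bar\Delta}{8\tau}\le\frac18.$$

So $Y_0\in[4/5,9/8]$ and $\mathbb E\hat h\in[7/8,3/2]$. The oscillation of $F$ is at most $\frac87\cdot\frac14\bar\Delta\le\Delta$, and $g(w)\ge C_0/K$ everywhere. This proves Assumption 1(c).

*Moments.* The second factor of $Y$ lies in $[1/2,3/2]$. Also $W\le\exp(\beta\langle\xi,\rho\rangle-\beta^2\|\rho\|^2)$. For $p<\infty$ this gives

$$\|W\|_p\le\exp\big((p/2-1)\beta^2\|\rho\|^2\big)\le e.$$

If $D=1$, which includes the case $p=\infty$, then $\beta\sum_i|\rho_i|\le1$, and so $e^{-2}\le W\le e$. In all cases $\|1-\nu+\nu Y\|_p\le5$. Hence

$$\|\hat h\|_p\le\frac{9/8}{15/16}+5\mu\alpha^{-1/p'}=\frac65+\frac K{10}\le\frac{4K}5.$$

This proves Assumption 1(b). If $p=\infty$ and $K\ge600$, rare samples have $\hat h\ge(K/50)e^{-2}/2\ge4/5$. Common samples always have $\hat h\ge4/5$. This gives the pointwise lower bound.

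*Derivatives.* Write $m_i=\beta\rho_i$, a function of $y_i$ alone. It satisfies $|m_i|\le1/2$, $|m_i'|\le\beta$ and $|m_i''|\le\beta\sqrt n/D\le1$. Since

$$\log W=\sum_i\big(\log(1+\xi_im_i)-m_i^2\big),$$

we get $\|\nabla\log W\|\le3\beta\sqrt n\le3D$ and $\|\nabla^2\log W\|\le C$. The second factor of $Y$ is regular by Proposition 2. So $\|\nabla\log Y\|\le CD$ and $\|\nabla^2\log Y\|\le C$. We claim that every sample satisfies

$$\|\nabla\log\hat h\|\le C\nu D,\qquad\|\nabla^2\log\hat h\|\le C\nu.\tag{13}$$

- For rare samples with $\nu=1$, this was just shown.
- For rare samples with $\nu<1$, we have $D=1$. Then $Y$ is regular and bounded away from zero, and (13) follows.
- For common samples, $H_0$ is a sum over disjoint blocks, so $\|\nabla H_0\|\le D+C\sqrt J\le C/\varepsilon$ and $\|\nabla^2H_0\|\le C$. The function $e^{-\beta^2\|\rho\|^2}$ is regular, and (13) follows.

Since $\tau\nu=G^2/L$, (13) gives $\|\nabla\ell\|\le CDG/C_2$ and $\|\nabla^2\ell\|\le CL/C_2^2$. As $DG\le C_1$, Assumption 1(a) holds for large $C_2$.

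*Gradient of $F$.* If $P_J(w/r)<3$, then Lemma 4 and (12) give

$$\|\nabla F(w)\|\ge\frac\tau r\cdot\frac{\gamma\nu\varepsilon}4\cdot\frac18\cdot\frac23\ge\frac{G\varepsilon}{96C_2}.\qquad∎$$

### B.3 The Cost of the Stages

**Lemma 6.** *Let $n_0=\lceil n/100\rceil$ and $N_0=\lfloor Jn_0/(100\alpha)\rfloor$, and let $n'$ be sufficiently large. For any algorithm, the probability that it stops within $N_0$ rounds and returns $\hat w$ with $P_J(\hat w/r)\ge1$ is at most $0.05$. This probability includes the choice of the secrets.*

*Proof.* Rescale the queries by $1/r$, so that the oracle is equivalent to one for $\hat h$ and $\nabla\hat h$. If the algorithm stops, let it query its output in all later rounds.

We run it against a simulated oracle with a stage counter $j$, initially $1$. The simulator answers from (11) after replacing $\chi_i$ and $\psi(P_i-1)$ by zero for every $i\ge j$. Call a rare round a *hit* if $\|u_j\|^2\le1/2$ at one of its query points. After answering, the simulator increments $j$ if the round was a hit or was the $n_0$-th rare round of the stage. Once $j=J+1$, it answers truthfully.

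During stage $j$, the answers involve no secrets of later stages, and common answers involve neither $\theta_j$ nor $\kappa_j$. In a rare round that is not a hit, $\Gamma_j$ vanishes near the query points. The answer then depends on $(\theta_j,\kappa_j)$ only through the bit $\sigma_j(\xi)$.

*The simulation is faithful.* The queries made while the counter is at most $i$, and their number, do not depend on $\kappa_i$. At a fixed point, $P_i\ge1$ requires $|t_i|\ge1/2$ or $|e_i|\ge1/8$. By Hoeffding's inequality, this has probability at most $2e^{-n'/(8Q^2)}+2e^{-n'/128}$.

Take $n'$ large and apply a union bound. With probability at least $0.99$, every query in the first $N_0+1$ rounds has $P_i<1$ for all $i$ at or beyond the current counter. On this event the replaced functions vanish near every query, so the true and simulated runs coincide in those rounds.

*Hits are unlikely.* At a fixed $y$,

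$$\|u_j\|^2=\Sigma+\frac2{\sqrt n}\langle\theta_j,\rho\odot\cos\phi\rangle,\qquad\Sigma=\frac1n\sum_i(D^2\sin^2\phi_i+\cos^2\phi_i)\ge\max\{1,\|\rho\|^2\}.$$

Thus $\|u_j\|^2\le1/2$ implies $\langle\theta_j,\rho\odot\cos\phi\rangle\le-\sqrt n\,\Sigma/4$. Since $\Sigma\ge\|\rho\|$, Hoeffding's inequality bounds the probability of this event by $e^{-n/32}$.

Now fix all randomness except $\theta_j$. The queries in the $i$-th rare round of stage $j$ are determined by the $i-1$ preceding bits. So all queries in rare rounds of that stage belong to a set of at most $2^{n_0+1}$ points that does not depend on $\theta_j$. As $n\ge400$, the stage ends in a hit with probability at most

$$2^{n_0+1}e^{-n/32}\le0.01.$$

*Adding the stages.* If the counter exceeds $J$ after $N_0$ rounds, then either more than $J/2$ stages ended in a hit, or at least $Jn_0/2$ of those rounds were rare. By Markov's inequality, each event has probability at most $0.02$.

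Outside these two events and the failure of the simulation, the counter is at most $J$ in round $N_0+1$, and the queries of that round have $P_J<1$. If the algorithm has stopped by then, its output is such a query. ∎

### B.4 Proof of Theorem 2

Set $\varepsilon=200C_2\epsilon/G$ and $J=\lfloor c_1B/\varepsilon\rfloor$. Choose

$$(\mu,\beta)=\begin{cases}(1/400,\ 400\varepsilon)&\text{if }p\ge2,\\ (\varepsilon/\beta_0,\ \beta_0)&\text{if }p<2.\end{cases}$$

Note that $\min\{B/D^2,1/B\}\le1/D\le1$. For small $c_p$, the hypothesis on $\epsilon$ therefore gives $\mu\le1/400$, $\beta\le\beta_0$ and (10). It also gives $L\bar\Delta/(G\epsilon)=BG/\epsilon\ge1$.

By Lemma 5, every choice of the secrets gives an instance of Assumption 1, and $\|\nabla F(w)\|>2\epsilon$ whenever $P_J(w/r)<3$.

An algorithm with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ has $\|\nabla F(\hat w)\|\le2\epsilon$ with probability at least $1/2$. By Lemma 6, it must use more than $N_0$ samples with probability at least $0.45$. Hence, for some choice of the secrets, its expected number of samples is at least

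$$0.45(N_0+1)\gtrsim\frac{Jn}\alpha\gtrsim\frac{L\bar\Delta}{G\epsilon}\cdot\frac{D^2}{\beta^2}\cdot\Big(\frac K{50\mu}\Big)^{p'}.$$

For both choices of $(\mu,\beta)$, the product $\beta^{-2}(50\mu)^{-p'}$ equals $(G/\epsilon)^q$ up to a constant depending only on $p$. After decreasing $c_p$ if necessary, the expected number of samples is at least $c_pN(\epsilon)$. The last assertion of the theorem is part of Lemma 5. ∎
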